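\documentclass{article}
\usepackage{xspace,fullpage,amsthm,amsmath,amssymb}

\newcommand{\minstop}{\ensuremath{\textsc{MinStop}}\xspace}
\newcommand{\minzptrap}{\ensuremath{\textsc{MinTrap}_{\mathrm{ZP}}}\xspace}
\newcommand{\partition}{\ensuremath{\textsc{Partition}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the Hardness of Approximating Stopping Sets, Without PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McGregor and Milenkovic proved that the size of the smallest stopping set in a Tanner graph of description length $N$ is NP-hard to approximate within $c\log N$. Their proof takes its gap from the PCP-based hardness of Set Cover. We give a short, elementary proof by a direct reduction from \partition, and obtain the larger factor $N^{\varepsilon}$ for some constant $\varepsilon>0$. Polynomial hardness also follows for stopping sets in LDPC graphs of maximum degree three, and for Zyablov--Pinsker trapping sets in LDPC graphs of left degree five.
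\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes~\cite{gallager} are decoded by passing messages along the edges of a Tanner graph. When the channel is good, the remaining decoding errors are caused mostly by small subgraphs on which this process stalls. On the erasure channel these are the \emph{stopping sets}~\cite{di}, and for other channels and decoders they are called \emph{trapping sets}~\cite{richardson}. Their size governs the error floor. For example, if the smallest non-empty stopping set of a fixed graph has size $s$, then iterative erasure decoding fails with probability $\Theta(p^s)$ as the erasure probability $p$ tends to zero.

Krishnan and Shankar~\cite{KS} showed that computing $s$ is NP-hard. Krishnan and Chandran~\cite{KC} ruled out every constant approximation factor, and also the factor $2^{(\log N)^{1-\delta}}$ under the stronger assumption that NP has no quasi-polynomial time algorithms. McGregor and Milenkovic~\cite[Theorem~1]{MM} then proved NP-hardness for the factor $c\log N$. They also obtained some constant factor for LDPC codes, and hardness results for several kinds of trapping sets; see~\cite{DB} for later work on these. Their reduction for stopping sets is short, but it only transfers a gap that already exists for Set Cover. Creating that gap takes the PCP theorem~\cite{ALMSS}, the low-error test of Raz and Safra~\cite{RS}, and a covering reduction in the style of Lund and Yannakakis~\cite{LY}.

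Recently, gaps for other coding problems have been created without the PCP theorem. Bhattiprolu, Guruswami and Ren~\cite{BGR} did so for every constant factor for the nearest codeword and minimum distance problems. Polynomial factors were obtained for the nearest codeword problem by OpenAI and by Song (see Gao's account~\cite{gao}), and for minimum distance by Hair and Sahai~\cite{HS}. These theorems do not directly apply to stopping sets, because a code of large minimum distance can have a Tanner graph with very small stopping sets.

Our main contribution is a proof of Theorem~1 of~\cite{MM} that starts from an exact NP-complete problem and takes about a page. It records the partial sums of a \partition solution modulo products of two small primes. The analysis is one induction, based on the fact that a number with few bits has few prime factors. The same proof gives a polynomial factor, which we have not found in the literature on stopping sets. Two local transformations then carry the gap to sparse graphs and to one kind of trapping set.

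Several ingredients are borrowed. Comparing large integers modulo small primes is classical fingerprinting~\cite{KR}. Recovering a solution from short, mutually consistent lists is the theme of the combinatorial gap theorem of Barto and Kozik~\cite{BK} and of~\cite{GRS}. The closest argument in spirit that we know is that of Hair and Sahai~\cite{HS}, who follow labels through projections that rarely collide. Their labels are polynomials and their analysis uses a low-degree test, which we do not need. Finally, the doubling in Lemma~\ref{lem:twin} applies to every variable a device that~\cite{MM} uses for one pair of nodes.

Section~\ref{sec:setup} defines the problems, and Section~\ref{sec:hard} states the two outside facts that we use. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:ldpc} treats sparse codes, and Section~\ref{sec:conc} concludes.

\section{Definitions and Problem Formulation}\label{sec:setup}

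A Tanner graph is a bipartite graph $G=(L\cup R,E)$ whose \emph{variable nodes} $L$ and \emph{check nodes} $R$ index the columns and rows of a binary parity-check matrix. As in the reductions of~\cite{MM}, there is no condition on the rank of the matrix or the rate of the code. A family of Tanner graphs is \emph{LDPC} if its degrees are bounded by a constant. We write $\Gamma(S)$ for the set of neighbors of $S\subseteq L$.

\begin{definition}[Stopping Sets]
A set $S\subseteq L$ is a \emph{stopping set} if no check node has exactly one neighbor in $S$. The least size of a non-empty stopping set is denoted $s(G)$.
\end{definition}

The next notion comes from the bit-flipping decoder of Zyablov and Pinsker. We use it in the form given in~\cite{MM}.

\begin{definition}[ZP-Trapping Sets]
Let all variable nodes have degree $\ell$. Call a check node \emph{odd} for $S\subseteq L$ if it has an odd number of neighbors in $S$. Then $S$ is a \emph{ZP-trapping set} if each of its nodes is adjacent to fewer than $\ell-\lfloor(\ell-1)/2\rfloor$ odd check nodes. The least size of a non-empty ZP-trapping set is denoted $z(G)$.
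\end{definition}

\paragraph{Complexity Theory:} An $\alpha$-approximation algorithm returns a solution, or just a value, that lies between the optimum and $\alpha$ times the optimum. Throughout, $N$ is the description length of the graph; edge lists and matrices serve equally well. The optimum is $\infty$ if there is no non-empty solution. This case causes no difficulty. In each of our reductions it occurs exactly when a given graph has no non-empty stopping set, and erasure decoding of the all-erased word detects that in polynomial time~\cite{di}.

\paragraph{Our Results:} We consider two problems.
\begin{enumerate}
\item \minstop: find a non-empty stopping set of size $s(G)$.
\item \minzptrap: find a non-empty ZP-trapping set of size $z(G)$.
\end{enumerate}
For some constant $\varepsilon>0$, both are NP-hard to $N^\varepsilon$-approximate. Theorem~\ref{th:stop} proves this for \minstop, and Theorems~\ref{th:ldpc} and~\ref{th:zp} prove it for the two problems on LDPC graphs.

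\section{The NP-hard Source Problem}\label{sec:hard}

All of our reductions start from the following problem, which is NP-complete~\cite{karp}.
\begin{quote}
\textbf{The Partition Problem, \partition:} Given positive integers $a_1,\ldots,a_n$ in binary, decide whether there are signs $\sigma_i\in\{-1,1\}$ with $\sum_i\sigma_ia_i=0$.
\end{quote}
Let $b$ be the total number of bits of the $a_i$, so that $n\le b$ and $\sum_i a_i<2^b$. We may assume $n\geq 2$. The only other outside fact used by the reductions is Chebyshev's bound: the $t$-th prime is $O(t\log t)$~\cite{HW}. In particular, the first $t$ primes can be listed in time polynomial in $t$.

\section{Hardness of Approximation for \minstop}\label{sec:main}

\begin{theorem}\label{th:stop}
For some constant $\varepsilon>0$, approximating \minstop within $N^{\varepsilon}$ is NP-hard. In particular, approximating it within $c\log N$ is NP-hard for some constant $c>0$.
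\end{theorem}

We first observe that check nodes can express implications. We then use three kinds of implication to encode \partition with a gap.

\subsection{Rules}

A \emph{rule} on a finite set $V$ is an expression $v\to B$ with $v\in V$ and $B\subseteq V$; in logical terms it is a dual-Horn clause. Given a list of rules, call $T\subseteq V$ \emph{closed} if, for every rule $v\to B$ with $v\in T$, the set $T$ meets $B$. Thus the rule $v\to\emptyset$ forbids $v$. Let $V'$ be a disjoint copy of $V$, and let primes denote copies of elements and subsets.

\begin{lemma}\label{lem:twin}
From a list of rules on $V$ one can build, in polynomial time, a Tanner graph with variable nodes $V\cup V'$ whose stopping sets are exactly the sets $T\cup T'$ with $T$ closed.
\end{lemma}

\begin{proof}
For each $v\in V$, add a check node with neighbors $v$ and $v'$. These checks allow exactly the sets of the form $T\cup T'$. For each rule $v\to B$, add a check node with neighborhood $\{v\}\cup B\cup B'$. If $T$ meets $B$, this check has at least two neighbors in $T\cup T'$. Otherwise it has one such neighbor if $v\in T$, and none if $v\notin T$.
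\end{proof}

\subsection{The Residue Construction}

Fix an instance of \partition and an integer $g\ge1$, the desired gap. Put
\[
K=4ng,\qquad m=3K^2bn,\qquad k=4nm^2,
\]
and let $P$ be the set of the first $2m$ primes. The set $V$ consists of the symbols
\[
[i,p,q,x],\qquad i\in\mathbb Z_n,\quad p,q\in P,\quad x\in\mathbb Z_{pq},
\]
where $p=q$ is allowed. The symbol is read as ``the $i$-th signed partial sum is $x$ modulo $pq$.'' We call $i$ its \emph{level}. Integers written in the first or last position are reduced modulo $n$ or $pq$, so level $n$ is the same as level $0$. For all $p,q,r\in P$, $1\le i\le n$ and $x\in\mathbb Z_{pq}$, we impose the rules
\begin{align}
[0,p,q,x]&\to\emptyset\qquad\text{if }x\neq0, \tag{R1}\\
[i,p,q,x]&\to\bigl\{[i-1,p,q,x-a_i],\ [i-1,p,q,x+a_i]\bigr\}, \tag{R2}\\
[i,p,q,x]&\to\bigl\{[i,q,r,y]:\ y\equiv x \pmod q\bigr\}. \tag{R3}
\end{align}
They say that the sum starts and ends at zero, that it moves by $\pm a_i$, and that different moduli agree on a common prime. The rules can be written down in time polynomial in $b$ and $g$.

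The idea of the analysis is as follows. At each level, (R2) may double the number of partial sums that a closed set could be describing. As long as there are few candidates, most primes tell them all apart. Rule (R3) then forces a candidate used by one pair of these primes to be used by every pair. A small closed set can therefore use only a few candidates, and the doubling never accumulates.

\begin{lemma}\label{lem:gap}
If the \partition instance has a solution, then there is a closed set of size $k$. If there is a non-empty closed set of size at most $gk$, then the instance has a solution.
\end{lemma}

\begin{proof}
Given a solution, let $x_i=\sigma_1a_1+\cdots+\sigma_ia_i$, so that $x_0=x_n=0$. The $n(2m)^2=k$ symbols $[i,p,q,x_i]$ form a closed set.

Conversely, let $T$ be closed, with $0<|T|\le gk=Km^2$. For $i=0,\ldots,n$ we construct a set $P_i\subseteq P$ and a set $X_i$ of integers of the form $\pm a_1\pm\cdots\pm a_i$ such that
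\begin{enumerate}
\item[(a)] $|P_i|\ge 2m-im/n$ and $|X_i|\le K$;
\item[(b)] no prime in $P_i$ divides a non-zero element of $X_i$;
\item[(c)] if $p,q\in P_i$, every symbol $[i,p,q,\cdot\,]$ in $T$ equals $[i,p,q,x]$ for some $x\in X_i$.
\end{enumerate}
By (R1) we can start with $P_0=P$ and $X_0=\{0\}$. For $i\geq1$, let $Y=\{x\pm a_i:x\in X_{i-1}\}$.

\emph{Choosing $P_i$.} The set $Y\cup\{0\}$ has at most $2K+1$ elements, and so at most $3K^2$ pairs of distinct elements. The difference of such a pair is less than $2^{b+1}$ in absolute value, so it has at most $b$ prime factors. Obtain $P_i$ by removing all of these primes from $P_{i-1}$. At most $3K^2b=m/n$ primes are removed, so $|P_i|\ge 2m-im/n\ge m$. The elements of $Y\cup\{0\}$ are now distinct modulo every prime in $P_i$.

\emph{Choosing $X_i$.} Rule (R2) and property (c) for $i-1$ show that
\begin{equation}\label{eq:Y}
\text{if $p,q\in P_i$, every symbol $[i,p,q,\cdot\,]$ in $T$ equals $[i,p,q,y]$ for some $y\in Y$.}
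\end{equation}
Hence (b) and (c) hold for
\[
X_i=\{y\in Y:\ [i,p,q,y]\in T\text{ for some }p,q\in P_i\}.
\]

\emph{Bounding $|X_i|$.} Suppose that $[i,p,q,y]\in T$ with $y\in Y$ and $p,q\in P_i$, and let $r\in P_i$. By (R3) and~\eqref{eq:Y}, $T$ contains $[i,q,r,\tilde y]$ for some $\tilde y\in Y$ with $\tilde y\equiv y\pmod q$. The elements of $Y$ are distinct modulo $q$, so $\tilde y=y$. Applying this step a second time gives $[i,r,t,y]\in T$ for \emph{all} $r,t\in P_i$. Different elements $y\in X_i$ give different symbols, since they are distinct modulo $r$. Therefore $|X_i|\,m^2\le|T|\le Km^2$, which completes (a) and the induction.

Finally, pick $p\in P_n$. Starting from any element of $T$, rule (R2) leads to an element at level $0$, and two uses of (R3) lead to an element $[0,p,p,\cdot\,]$. By (R1) this element is $[0,p,p,0]=[n,p,p,0]$. By (c), $p$ divides some $x\in X_n$, and by (b), $x=0$. So $0$ has the form $\pm a_1\pm\cdots\pm a_n$.
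\end{proof}

\subsection{Hardness of \minstop}

\begin{proof}[Proof of Theorem~\ref{th:stop}]
Lemmas~\ref{lem:twin} and~\ref{lem:gap} give, in time polynomial in $b$ and $g$, a Tanner graph $G$ with
\begin{equation}\label{eq:gap}
s(G)\le 2k\ \text{ if the instance has a solution},\qquad s(G)>2gk\ \text{ otherwise}.
\end{equation}
Take $g=b$. Then $N\le b^C$ for an absolute constant $C$. With $\varepsilon=1/C$ we have $N^\varepsilon\le g$, so an $N^\varepsilon$-approximation of $s(G)$ decides \partition. The second statement follows from $\varepsilon\ln N\le N^\varepsilon$.
\end{proof}

\section{Hardness of Approximation Results for Sparse Codes}\label{sec:ldpc}

For LDPC graphs, \cite[Theorem~8]{MM} gives hardness of \minstop within some constant factor. A polynomial gap survives the usual operations of replicating variable nodes and splitting check nodes. See~\cite{jia} for their use with codewords.

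\begin{theorem}\label{th:ldpc}
For some constant $\varepsilon>0$, approximating \minstop within $N^\varepsilon$ is NP-hard on Tanner graphs of maximum degree three that have no cycles of length four.
\end{theorem}

\begin{proof}
Let $G$ be the graph in~\eqref{eq:gap}, and number its edges $1,\ldots,e$, where $e\ge3$. Build a graph $G_1$ as follows.
\begin{enumerate}
\item Replace each variable node $v$ by a \emph{ring} of variable nodes $v_1,\ldots,v_e$, in which cyclically consecutive nodes share a new check node of degree two.
\item Replace each check node $c$ of degree $d$ by a \emph{path} of check nodes $c_1,\ldots,c_d$, in which consecutive nodes share a new variable node of degree two, called a \emph{link}. If the $t$-th edge at $c$ has number $j$ and leads to $v$, join $c_t$ to $v_j$.
\end{enumerate}
Variable nodes of $G_1$ have degree two or three, and check nodes have degree at most three. No two variable nodes share two check nodes, so there are no cycles of length four. There are fewer than $e$ links. We claim that
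\begin{equation}\label{eq:sparse}
e\cdot s(G)\le s(G_1)\le 2e\cdot s(G).
\end{equation}

Let $S$ be a non-empty stopping set of $G$. Select the rings of the nodes in $S$. On the path of each $c\in\Gamma(S)$, at least two nodes $c_t$ now have a selected ring neighbor. Select all links between the first and the last of them. The result is a stopping set of $G_1$ of size at most $e|S|+e\le2e|S|$.

Conversely, a non-empty stopping set $S_1$ of $G_1$ contains each ring entirely or not at all. Let $S$ be the set of nodes of $G$ whose rings it contains, and consider a check node $c$ of $G$. If $S_1$ contains no link of $c$, then no $c_t$ can have its ring neighbor in $S_1$, so $c$ has no neighbor in $S$. Otherwise, take a maximal run of consecutive links of $c$ in $S_1$. The two check nodes at the ends of the run each see just one link of $S_1$, so both have their ring neighbors in $S_1$. Then $c$ has at least two neighbors in $S$. It follows that $S$ is a stopping set, and that it is non-empty. Since $|S_1|\ge e|S|$, this proves~\eqref{eq:sparse}.

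With $g=2b$, the bounds~\eqref{eq:gap} and~\eqref{eq:sparse} separate $s(G_1)\le4ek$ from $s(G_1)>4ebk$. The gap is $b$ and the size of $G_1$ is polynomial in $b$, so we conclude as in Theorem~\ref{th:stop}.
\end{proof}

For \minzptrap, \cite[Theorem~2]{MM} excludes constant factors under the assumption $RP\ne NP$. We obtain NP-hardness of a polynomial factor by passing through the problem of finding a smallest subgraph of minimum degree three, which was studied in~\cite{amini}.

\begin{theorem}\label{th:zp}
For some constant $\varepsilon>0$, approximating \minzptrap within $N^\varepsilon$ is NP-hard on Tanner graphs whose variable nodes have degree five and whose check nodes have degree at most two.
\end{theorem}

\begin{proof}
Form a graph $J$ from two disjoint copies of $G_1$ by joining every check node, and every variable node of degree two, to its counterpart in the other copy. In $J$ the former variable nodes have degree exactly three, and the former check nodes have degree at most four.

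Let $G_2$ be the Tanner graph whose variable nodes are all the vertices of $J$. It has one check node of degree two for each edge of $J$, and $5-\deg_J(u)$ check nodes of degree one attached to each vertex $u$. If $u\in U$ has $d$ neighbors of $J$ inside $U$, then $u$ is adjacent to exactly $5-d$ check nodes that are odd for $U$. So $U$ is a ZP-trapping set of $G_2$ if and only if each of its vertices has at least three neighbors of $J$ inside $U$.

If $S$ is a stopping set of $G_1$, the two copies of $S\cup\Gamma(S)$ together have this property, and they contain at most $8|S|$ vertices. Conversely, let a non-empty set $U$ have this property. Choose a copy of $G_1$ that meets $U$, and let $S$ be the set of variable nodes of this copy that lie in $U$. Every check node of this copy that lies in $U$ has at least two neighbors in $S$. In particular, $S$ is non-empty. Every node of $S$ has degree three in $J$, so $\Gamma(S)\subseteq U$. Hence $S$ is a stopping set, and we have shown that
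\[
s(G_1)\le z(G_2)\le 8s(G_1).
\]
With $g=16b$, this separates $z(G_2)\le32ek$ from $z(G_2)>32ebk$, and we conclude as before.
\end{proof}

\section{Conclusion}\label{sec:conc}

The logarithmic inapproximability of the smallest stopping set follows from the NP-completeness of \partition by counting prime factors. The same argument gives a polynomial factor, which extends to LDPC graphs and to ZP-trapping sets. We have not tried to optimize $\varepsilon$, and we do not know whether \minstop is hard within $N^{1-\delta}$ for every $\delta>0$. The results of~\cite{MM} on cover stopping sets and on Gallager~A and AWGN trapping sets are not reproved here.

\end{document}
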